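# Gradient Descent Does Not Converge on One-hidden-layer ReLU Networks with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider gradient descent on the empirical square loss of a one-hidden-layer ReLU network, with Gaussian inputs in dimension $d$ and $N$ labels given by a teacher network plus Gaussian noise. Zhang, Yu, Wang and Gu showed that well-initialized iterates approach the teacher at a linear rate, down to distance $\widetilde O(\sqrt{d/N})$. In comparable smooth models, the iterates go on to converge to an empirical risk minimizer. We prove that this fails for ReLU. For every full-rank teacher, every positive noise level and every $N\ge Cd$, with probability at least $1-Ce^{-cd}$, the empirical gradient has norm at least $cd/N$ at *every* point of a ball of constant radius around the teacher. Hence gradient descent with a constant step size never converges there. The bound is tight: the iterates approach every local minimizer in this ball at a linear rate, down to distance $O(d/N)$.

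## 1 Introduction

Neural networks are trained by gradient methods, and optimization theory usually measures progress by the size of the gradient. In practice the gradient often stays large after the loss has stabilized (Zhang et al., 2022). It is natural to ask whether this can happen in the most favorable setting, with a well-specified model, full batches, a good initialization and plenty of data.

We study this question in the model of Zhang et al. (2019). The inputs $x_1,\dots,x_N$ are i.i.d. $N(0,I_d)$, and

$$y_i=\sum_{j=1}^K\sigma(w_j^{*\top}x_i)+\epsilon_i,\qquad \sigma(z)=\max\{z,0\}.\tag{1.1}$$

The teacher $W^*=[w_1^*,\dots,w_K^*]$ has singular values $\sigma_1\ge\dots\ge\sigma_K>0$. We take the $\epsilon_i$ to be i.i.d. $N(0,\nu^2)$ with $\nu>0$, independent of the inputs. The learner minimizes

$$\widehat{\mathcal L}_N(W)=\frac1{2N}\sum_{i=1}^N\Big(\sum_{j=1}^K\sigma(w_j^\top x_i)-y_i\Big)^2.\tag{1.2}$$

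Zhang et al. (2019) proved linear convergence to $W^*$ up to a statistical error. Some error relative to $W^*$ is unavoidable. The natural strengthening of their theorem replaces $W^*$ by a minimizer $\widehat W$ of (1.2) and removes the error term. We determine how much of this strengthening is true. Our contributions are as follows.

- We prove that $\|\nabla\widehat{\mathcal L}_N\|\ge cd/N$ throughout a fixed ball around $W^*$. This holds at every noise level and with no upper limit on $N$. Thus gradient descent has no fixed point in the ball.
- We prove that gradient descent approaches $\widehat W$ linearly up to distance $Cd/N$, the square of the statistical rate. For a fixed step size, its limiting distance to $\widehat W$ and its gradient norm are both $\Theta(d/N)$, with no logarithmic gap.
- We show that at every local minimizer in the ball, at least $cd/\log(N/d)$ training inputs lie exactly on the kink of some neuron.

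Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 proves them from four lemmas, and Section 6 concludes. The appendices prove the lemmas.

**Notation.** We identify $\mathbb R^{d\times K}$ with $\mathbb R^p$, where $p=Kd$. The Euclidean (Frobenius) norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_{\rm op}$, and $\mathcal B_\rho(W)$ is the closed ball of radius $\rho$. The matrix $X$ has rows $x_i^\top$. A subscript $F\subseteq[N]$ selects rows. Positive constants such as $c,C$ depend only on $(K,\sigma_1,\sigma_K,\nu)$, and unnumbered ones may change between occurrences. We write $\tau=d/N$.

## 2 Related Work

Zhong et al. (2017) analyzed tensor initialization and local gradient descent for one-hidden-layer networks. Zhang et al. (2019) treated ReLU activations and noisy labels without resampling, and theirs is the closest result to ours. In smooth models more is known. Mei et al. (2018) and Fu et al. (2020) obtained a unique empirical critical point near the truth, to which gradient descent converges linearly. Montanari and Saeed (2026) characterized the local minima of smooth single-index losses when $N/d$ is a large constant.

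Several works study the kinks of ReLU losses. Jin et al. (2018) treated the empirical risk of a noisy ReLU unit as a rough perturbation of the population risk. Laurent and von Brecht (2018) showed that non-flat local minima are nondifferentiable under the hinge loss. Their argument uses piecewise multilinearity, whereas (1.2) is a strongly convex quadratic on each activation region near $W^*$. Liu (2020) examined when the minimizer of such a quadratic lies in its own region. Karhadkar et al. (2023) showed that most regions of a mildly overparameterized network contain no bad differentiable local minimum. Wang et al. (2026) exhibited sharp empirical minima near population saddles in a nonsmooth problem of fixed dimension. We know of no earlier result that excludes small gradients from all regions near the teacher, or that identifies the limiting optimization error in this model.

We borrow several ideas. Counting zeros through one-point densities is the Kac–Rice method (Azaïs and Wschebor, 2009), applied to smooth empirical risks by Asgari et al. (2025). Refining a first moment bound by studying a planted solution is familiar from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008). Smoothing a kink with a kernel is standard in median regression (Horowitz, 1998).

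## 3 Problem Setup and Algorithm

For $B\in\{0,1\}^{N\times K}$, let $J_B\in\mathbb R^{N\times p}$ have $i$-th row $(B_{i1}x_i^\top,\dots,B_{iK}x_i^\top)$. The *pattern* of $W$ is given by $B_{ij}=\mathbb 1\{w_j^\top x_i\ge0\}$, and we write $J_W$ for the corresponding matrix. The vector of network outputs is $f_W=J_WW$. As in Zhang et al. (2019), the gradient is defined at every $W$ by

$$\nabla\widehat{\mathcal L}_N(W)=J_W^\top(f_W-y)/N.$$

Along any segment $W_\theta=W+\theta(Z-W)$ we have

$$f_Z-f_W=\int_0^1J_{W_\theta}(Z-W)\,d\theta,\qquad \widehat{\mathcal L}_N(Z)-\widehat{\mathcal L}_N(W)=\int_0^1\langle\nabla\widehat{\mathcal L}_N(W_\theta),Z-W\rangle\,d\theta.\tag{3.1}$$

**Algorithm 1 (Gradient Descent).** Given $W^0$ and step sizes $\eta_t>0$, iterate $W^{t+1}=W^t-\eta_t\nabla\widehat{\mathcal L}_N(W^t)$.

Let $H=\mathbb E[J_{W^*}^\top J_{W^*}]/N$ be the population Hessian at the teacher. There is a constant $\mu\in(0,1]$ with

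$$\mu I\preceq H\preceq KI.\tag{3.2}$$

The upper bound is Cauchy–Schwarz. The lower bound is due to Zhong et al. (2017), and the form we need has a short proof. The event $E_j$ that only teacher neuron $j$ is active has probability at least $c$. These events are disjoint, so Gaussian anticoncentration gives
$$\langle Z,HZ\rangle\ge\sum_j\mathbb E[(z_j^\top x)^2\mathbb 1_{E_j}]\ge\sum_j\|z_j\|^2\,\mathbb P(E_j)^3/8.$$

## 4 Main Theory

There are constants $r,c,C>0$ such that, for all $d\ge K$ and $N\ge Cd$, the following four results hold together with probability at least $1-Ce^{-cd}$. The first is our lower bound.

**Theorem 4.1.** Every $W\in\mathcal B_r(W^*)$ satisfies
$$\|\nabla\widehat{\mathcal L}_N(W)\|\ge c\,d/N.$$

The second shows that gradient descent attains this order.

**Theorem 4.2.** The loss $\widehat{\mathcal L}_N$ has a local minimizer in $\mathcal B_r(W^*)$. Every such local minimizer $\widehat W$ satisfies $\|\widehat W-W^*\|\le C\sqrt{d/N}$ and

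$$\|\nabla\widehat{\mathcal L}_N(Z)-H(Z-\widehat W)\|\le\frac\mu2\|Z-\widehat W\|+\frac{Cd}N\qquad\text{for all }Z\in\mathcal B_r(W^*).\tag{4.1}$$

For every $W^0\in\mathcal B_r(W^*)$ and all step sizes $\eta_t\le1/K$, Algorithm 1 stays in $\mathcal B_r(W^*)$. If $\eta_t\equiv\eta$, then

$$\|W^t-\widehat W\|\le(1-\mu\eta/2)^t\,\|W^0-\widehat W\|+Cd/N.\tag{4.2}$$

**Corollary 4.3.** Let $W^0\in\mathcal B_r(W^*)$ and $\eta_t\le1/K$. Both may depend on the data.

1. If $\eta_t\equiv\eta$, the iterates do not converge. For all large $t$ we have $cd/N\le\|\nabla\widehat{\mathcal L}_N(W^t)\|\le Cd/N$, and
$$c\eta\,d/N\le\limsup_{t\to\infty}\|W^t-\widehat W\|\le Cd/N.$$
2. If $\sum_t\eta_t=\infty$, then $\sum_t\|W^t-V\|=\infty$ for every $V$. Hence no such schedule converges linearly, or even at rate $O(t^{-1-a})$ with $a>0$.

**Corollary 4.4.** For every local minimizer $\widehat W\in\mathcal B_r(W^*)$, at least $cd/\log(N/d)$ indices $i$ satisfy $\widehat w_j^\top x_i=0$ for some $j$.

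**Remark 4.5.** Theorem 4.2 of Zhang et al. (2019) has a squared error term of order $d\log N/N$. Measuring distance to $\widehat W$ lowers it to order $d^2/N^2$. For a fixed step size, no choice of reference point lowers it further, since consecutive iterates are at least $c\eta d/N$ apart. Our results are uniform in $W^0$, so they cover any initializer that reaches $\mathcal B_r(W^*)$.

**Remark 4.6.** Both noise and nonsmoothness are needed. The gradient vanishes at $W^*$ if $\nu=0$, and at every local minimizer if the activation is differentiable. The convention $\sigma'(0)=1$ is inessential. The inputs are almost surely in general position, so the gradient defined with $\sigma'(0)=0$ is a limit of gradients at nearby points. It therefore obeys the same lower bound inside the ball.

## 5 Proof of the Main Theory

The gradient vanishes when the least-squares solution for some pattern has that same pattern. The direct first moment bound on the number of such patterns exceeds one, so we introduce a smoothed loss $\Phi$. Near a typical planted zero of the gradient, $\Phi$ has a minimizer whose Hessian determinant is exponentially smaller than $\det H$. A change of variables then shows that such minimizers are unlikely to exist.

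Throughout, $\tau$ is smaller than a constant that is chosen last. Define

$$\Psi(Z)=H(Z-W^*)-J_Z^\top\epsilon/N.$$

Let $k(z)=\frac{35}{32}(1-z^2)_+^3$, a $C^2$ probability density, and let $s$ be its distribution function. Set $h=A\tau$, where the constant $A$ is chosen in Lemma 5.4. We may assume $h\le\sqrt\tau$. Let $\sigma_h$ be an antiderivative of $s(\cdot/h)$, and let $\widetilde J_Z$ have rows $(s(z_j^\top x_i/h)x_i^\top)_{j\le K}$. Define

$$\Phi(Z)=\frac12\langle Z-W^*,H(Z-W^*)\rangle-\frac1N\sum_{i,j}\epsilon_i\sigma_h(z_j^\top x_i),\qquad\nabla\Phi(Z)=H(Z-W^*)-\frac{\widetilde J_Z^\top\epsilon}N.\tag{5.1}$$

Let $\mathcal P_W(\rho)$ be the set of patterns of points in $\mathcal B_\rho(W)$. The set function $\omega(F)=\|X_F\|_{\rm op}^2+|F|$ is monotone and subadditive. Put

$$F_\rho(W,Z)=\{i:\ |w_j^\top x_i|\le\rho+|(z_j-w_j)^\top x_i|\text{ for some }j\},\qquad\omega_W(\rho)=\max_{Z\in\mathcal B_\rho(W)}\omega(F_\rho(W,Z)).$$

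We use two immediate facts.

- **(F1)** Outside $F_\rho(W,Z)$, the rows of $J_Z$ and $J_W$ agree. If $h\le\rho$, the rows of $\widetilde J_Z$ agree with them too, and $k(z_j^\top x_i/h)=0$ there.
- **(F2)** If $M$ has rows $(b_{ij}x_i^\top)_{j\le K}$ with $|b_{ij}|\le1$, then $\|M_F\|_{\rm op}^2\le K\omega(F)$.

The first lemma describes the kinks near a fixed point.

**Lemma 5.1.** There are constants $\rho_0\le\sigma_K/2$ and $C_0$ such that the following hold for each fixed $W\in\mathcal B_{\sigma_K/2}(W^*)$.

(a) If $\tau\le\rho\le\rho_0$, then $\mathbb P(\omega_W(\rho)>C_0N\rho)\le Ke^{-N\rho}$.

(b) If $0<\delta\le1$, then $\mathbb E|\mathcal P_W(\delta\tau)|^2\le\exp(C\delta^{2/3}d)$.

(c) Let $w$ be a column of $W$. Let $\chi(z)=\int\mathbb 1\{z\ge a\}\pi(da)$, where $\pi$ is a signed measure on $[-1,1]$ of total variation at most one. Given $X$, let $\xi\in\mathbb R^N$ be centered Gaussian with covariance at most $I$. For each $\gamma\in(0,1)$ there is $L_\gamma$ such that, for $L_\gamma\tau\le\rho\le\rho_0$,
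$$\mathbb P\Big(\sup_{\|z-w\|\le\rho}\Big\|\sum_i\xi_i[\chi(z^\top x_i)-\chi(w^\top x_i)]x_i\Big\|>\gamma N\rho\Big)\le e^{-c\gamma^2N\rho}.$$

By rescaling, (c) also applies when the covariance and total variation are bounded by constants. The second lemma linearizes the gradient.

**Lemma 5.2.** There is a constant $C_1\ge1$, independent of $A$, such that the following hold with probability at least $1-Ce^{-cd}$. For all $\rho\in[\sqrt\tau,\rho_0/2]$ and $M,M'\in\{J_Z,\widetilde J_Z:Z\in\mathcal B_\rho(W^*)\}$,
$$\|M^\top M'/N-H\|_{\rm op}\le C_1\rho.\tag{5.2}$$
For all $Z\in\mathcal B_{\rho_0/2}(W^*)$,
$$\|J_Z^\top\epsilon\|/N\le\tfrac\mu{16}\|Z-W^*\|+C_1\sqrt\tau.\tag{5.3}$$

Set $r=\min\{\rho_0/4,\ \mu/(16C_1)\}$, $r_N=16C_1\sqrt\tau/\mu$ and $\mathcal S=\mathcal B_{3r_N}(W^*)$. We may assume $3r_N\le r$. On the event of Lemma 5.2, (3.1) shows that every $Z\in\mathcal B_r(W^*)$ satisfies

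$$\|\nabla\widehat{\mathcal L}_N(Z)-\Psi(Z)\|\le C_1(\|Z-W^*\|^2+\tau),\tag{5.4}$$
$$\|\nabla\widehat{\mathcal L}_N(Z)-H(Z-W^*)\|\le\tfrac\mu8(\|Z-W^*\|+r_N).\tag{5.5}$$

On the same event, for a constant $C_2\ge1$ independent of $A$, every $Z\in\mathcal B_{r_N}(W^*)$ satisfies

$$J_Z^\top J_Z\succeq\tfrac{\mu N}2I,\qquad\|(J_Z^\top J_Z)^{-1}J_Z^\top\epsilon\|\le C_2\sqrt\tau,\qquad\|\nabla\widehat{\mathcal L}_N(Z)-\Psi(Z)\|\le C_2\tau.\tag{5.6}$$

The third lemma bounds the densities that enter our two first moment calculations. Let $\varphi$ be the density of $N(W^*,\nu^2H^{-1}/N)$.

**Lemma 5.3.** Fix $X$ satisfying (5.2), $Z\in\mathcal S$ and $\|v\|\le\tau$. Each of the Gaussian vectors
$$(J_Z^\top J_Z)^{-1}J_Z^\top y\qquad\text{and}\qquad Y_{Z,v}=W^*+H^{-1}(\widetilde J_Z^\top\epsilon/N+v)$$
has density at most $e^{C\sqrt\tau d}\varphi$ on $\mathcal S$.

The fourth lemma is the main step.

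**Lemma 5.4.** There are constants $A,c_1$ with the following property. For each $W\in\mathcal B_{2r_N}(W^*)$ there is a set $\mathcal E_W$ of pairs $(X,\xi)$ such that:

(a) If $\xi\sim N(0,\nu^2I_N)$ is independent of $X$, then $\mathbb P((X,\xi)\notin\mathcal E_W)\le Ce^{-c_1d}$.

(b) Suppose $(X,\xi)\in\mathcal E_W$ and $\epsilon=\xi+J_Bu$ for some $B$ and some $\|u\|\le2C_2\sqrt\tau$. Suppose also that $\|\Psi(W')\|\le2C_2\tau$ for some $W'\in\mathcal B_\tau(W)$. Then

$$\text{for every }\|v\|\le\tau\text{ there is }Z\in\mathcal S\text{ with }\nabla\Phi(Z)=v\text{ and }|\det\nabla^2\Phi(Z)|\le e^{-c_1d}\det H.\tag{5.7}$$

We can now prove the main results.

*Proof of Theorem 4.1.* We show that two events are unlikely, and that a small gradient forces one of them.

**Bounding the probability of (5.7).** Call this event $\mathcal C$. On $\mathcal C$, Lemma C.4 gives
$$\operatorname{vol}\mathcal B_\tau(0)\le e^{-c_1d}\det H\int_{\mathcal S}\mathbb 1\{\|\nabla\Phi(Z)\|\le\tau\}\,dZ.$$
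Fix $X$ satisfying (5.2). We have $\nabla\Phi(Z)-v=H(Z-Y_{Z,v})$. By Lemma 5.3, the density of $\nabla\Phi(Z)$ on $\mathcal B_\tau(0)$ is therefore at most $e^{C\sqrt\tau d}\varphi(Z)/\det H$. Taking expectations and using $\int\varphi=1$, we obtain
$$\mathbb P(\mathcal C\mid X)\le e^{-c_1d+C\sqrt\tau d}.\tag{5.8}$$

**Counting exceptional patterns.** Keep $X$ fixed, and let $\epsilon'$ be an independent copy of $\epsilon$. For $B\in\mathcal P_{W^*}(r_N)$, let $P_B$ be the orthogonal projection onto the range of $J_B$, and set
$$W_B=(J_B^\top J_B)^{-1}J_B^\top y,\qquad\xi^B=(I-P_B)\epsilon+P_B\epsilon'.$$
The vector $W_B$ depends on the noise only through $P_B\epsilon$. So, given $X$, the vector $\xi^B\sim N(0,\nu^2I)$ is independent of $W_B$.

Fix $\delta\in(0,1]$. Let $\mathcal D$ be the event that some $B\in\mathcal P_{W^*}(r_N)$ satisfies
$$W_B\in\mathcal B_{2r_N}(W^*),\qquad B\in\mathcal P_{W_B}(\delta\tau),\qquad(X,\xi^B)\notin\mathcal E_{W_B}.$$
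Sum over $B$ and integrate over the value of $W_B$. Lemma 5.3 gives
$$\mathbb P(\mathcal D\mid X)\le e^{C\sqrt\tau d}\int_{\mathcal B_{2r_N}(W^*)}|\mathcal P_W(\delta\tau)|\;\mathbb P\big((X,\xi)\notin\mathcal E_W\mid X\big)\,\varphi(W)\,dW.$$
Inside the integral, $W$ is deterministic. We average over $X$ and apply Cauchy–Schwarz with Lemmas 5.1(b) and 5.4(a):
$$\mathbb P(\mathcal D\text{ and (5.2)})\le C\exp\big((C\sqrt\tau+C\delta^{2/3}-c_1/2)d\big).\tag{5.9}$$
For a small constant $\delta$ and small $\tau$, both (5.8) and (5.9) are at most $Ce^{-cd}$.

**Combining the bounds.** Assume (5.2), and assume (5.3) for both $\epsilon$ and $\epsilon'$. Suppose that some $W'\in\mathcal B_r(W^*)$ has $\|\nabla\widehat{\mathcal L}_N(W')\|\le\mu\delta\tau/2$. By (5.5), $W'\in\mathcal B_{r_N}(W^*)$. If $B$ is its pattern, then
$$\nabla\widehat{\mathcal L}_N(W')=J_B^\top J_B(W'-W_B)/N.$$
Hence (5.6) gives $\|W'-W_B\|\le\delta\tau$, and the first two conditions defining $\mathcal D$ hold.

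By (5.6) we also have $\|\Psi(W')\|\le2C_2\tau$, and $\epsilon-\xi^B=P_B(\epsilon-\epsilon')=J_Bu$ with $\|u\|\le2C_2\sqrt\tau$. So either $\mathcal D$ occurs, or Lemma 5.4(b) applies at $W=W_B$ and $\mathcal C$ occurs. Such a point $W'$ therefore exists with probability at most $Ce^{-cd}$. $\square$

*Proof of Theorem 4.2.* Assume the event of Lemma 5.2. By (5.5), $\langle\nabla\widehat{\mathcal L}_N(Z),Z-W^*\rangle>0$ when $r_N\le\|Z-W^*\|\le r$. By (3.1), the minimum over $\mathcal B_r(W^*)$ is attained in $\mathcal B_{r_N}(W^*)$, and every local minimizer in $\mathcal B_r(W^*)$ lies there. Since $\|I-\eta_tH\|_{\rm op}\le1-\mu\eta_t$, (5.5) also gives
$$\|W^{t+1}-W^*\|\le(1-7\mu\eta_t/8)\|W^t-W^*\|+\mu\eta_tr_N/8.$$
Thus the iterates stay in the ball. Similarly, (4.1) gives
$$\|W^{t+1}-\widehat W\|\le(1-\mu\eta/2)\|W^t-\widehat W\|+C\eta\tau,$$
which implies (4.2). It remains to prove (4.1).

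**Regular scales.** Fix a $\tau$-net $\mathcal N\subset\mathcal B_{r_N}(W^*)$ of that ball with $|\mathcal N|\le(C/\sqrt\tau)^p$. For $V\in\mathcal N$, let $\xi^V$ be the component of $\epsilon$ orthogonal to the range of $J_V$. A *scale* is a number $\rho=\ell\tau\le\rho_0$, with $\ell$ a power of two. Call it *regular at $V$* if
$$\omega_V(\rho)\le C_0N\rho\qquad\text{and}\qquad\sup_{Z\in\mathcal B_\rho(V)}\|(J_Z-J_V)^\top\xi^V\|\le\mu N\rho/16.$$
Let $\ell_0$ be a large constant power of two. By Lemma 5.1(a) and (c), a scale $\ell\tau$ with $\ell\ge\ell_0$ is irregular at $V$ with probability at most $Ce^{-c\ell d}$.

Let $\ell(V)$ be the least power of two $\ell\ge\ell_0$ such that all scales $\rho\ge\ell\tau$ are regular at $V$. Since $|\mathcal N|e^{-cd/\sqrt\tau}\le e^{-d}$, a union bound lets us assume $\ell(V)\tau\le2\sqrt\tau$ for all $V\in\mathcal N$.

Given $Z\in\mathcal B_r(W^*)$, take the least scale $\rho\ge\max\{\ell(V)\tau,\|Z-V\|\}$. It exists because $4r\le\rho_0$, and it is at most $\ell(V)\tau+2\|Z-V\|$. By (5.6), $\epsilon=\xi^V+J_Vu$ with $\|u\|\le C_2\sqrt\tau$. So (F1) and (F2) give
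$$\|(J_Z-J_V)^\top\epsilon\|/N\le\mu\rho/16+C\rho\sqrt\tau\le\mu\rho/8.$$
The right side of (5.4) is at most $\frac\mu4\|Z-V\|+C\tau$, by the choice of $r$. Therefore

$$\|\nabla\widehat{\mathcal L}_N(Z)-\Psi(V)-H(Z-V)\|\le\tfrac\mu2\|Z-V\|+C\ell(V)\tau,\tag{5.10}$$

where $C$ does not depend on $\ell_0$.

**Regularity near a minimizer.** If $\widehat W$ is a local minimizer, then
$$\|\nabla\widehat{\mathcal L}_N(Z)-g\|\le b\ \text{ for all }Z\text{ near }\widehat W\quad\Longrightarrow\quad\|g\|\le b.\tag{5.11}$$
Otherwise (3.1) would make $-g$ a descent direction. Choose $V\in\mathcal N$ within $\tau$ of $\widehat W$. Then (5.10) and (5.11) give $\|\Psi(V)\|\le C_3\ell(V)\tau$, with $C_3$ independent of $\ell_0$.

For fixed $V$, the number $\ell(V)$ is a function of $(X,\xi^V)$. Given this pair, $\Psi(V)$ is Gaussian with covariance $\nu^2J_V^\top J_V/N^2$, which is at least $cI/N$ under (5.2). Its conditional probability of lying in $\mathcal B_{C_3\ell\tau}(0)$ is then at most $(C\ell\sqrt\tau)^p$. Also, $\ell(V)=\ell>\ell_0$ requires the scale $\ell\tau/2$ to be irregular.

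Consequently, the probability that (5.2) holds and some $V\in\mathcal N$ has both $\ell(V)>\ell_0$ and $\|\Psi(V)\|\le C_3\ell(V)\tau$ is at most
$$\sum_{\ell>\ell_0}(C/\sqrt\tau)^p\,(C\ell\sqrt\tau)^p\,Ce^{-c\ell d}.$$
The powers of $\tau$ cancel, and the sum is at most $Ce^{-d}$ for large $\ell_0$. Outside this event, the net point chosen for each $\widehat W$ has $\ell(V)=\ell_0$. Then (5.10) gives (4.1). $\square$

*Proof of Corollary 4.3.* The iterates stay in the ball, so for every $V$ Theorem 4.1 gives
$$\|W^{t+1}-V\|+\|W^t-V\|\ge\|W^{t+1}-W^t\|\ge c\eta_t\tau.$$
This proves nonconvergence, the lower bound on the distance, and part 2. The remaining bounds follow from Theorem 4.1, (4.1) and (4.2). $\square$

*Proof of Corollary 4.4.* Let $F$ be the set of indices in question, and let $V$ be the net point chosen above. Then $F\subseteq F_{\ell_0\tau}(V,\widehat W)$, so $\omega(F)\le Cd$. For $Z$ near $\widehat W$, the matrices $J_Z$ and $J_{\widehat W}$ agree outside $F$. Theorem 4.1, (5.11) and (F2) give
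$$c\tau\le\|\nabla\widehat{\mathcal L}_N(\widehat W)\|\le C\sqrt d\,\|(f_{\widehat W}-y)_F\|/N.$$
By (3.1) and (F2), $\|(f_{\widehat W}-f_{W^*})_F\|\le C\sqrt{d\tau}$. Hence $\|\epsilon_F\|^2\ge cd$. By a union bound and a chi-square tail bound, some set of size at most $n$ has this property with probability at most $(2eN/n)^ne^{-cd}$. This is exponentially small in $d$ when $n=c'd/\log(N/d)$ and $c'$ is a small constant. $\square$

## 6 Conclusions and Future Work

With noisy labels, gradient descent with a fixed step size approaches the local empirical risk minimizers near a ReLU teacher to distance of order $d/N$, and then moves at that scale forever. The obstruction is a lower bound on the gradient over a whole neighborhood of the teacher.

Our bounds are sharp in $d$ and $N$, but we have not tracked their dependence on the width, the conditioning or the noise level. The proof uses Gaussian noise to separate a least-squares solution from its residual. Other noise distributions, deeper networks, and the long-run distribution of the iterates remain to be studied.

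## A Proofs of Technical Lemmas in Section 5

### A.1 Proof of Lemma 5.1

Fix $w$ with $\sigma_K/2\le\|w\|\le2\sigma_1$, as holds for each column of $W$, and fix $a\in[-1,1]$. Call $F\subseteq[N]$ *$\rho$-close* if
$$\|X_Fw-a\mathbf 1\|^2\le2\rho^2\omega(F).$$
If $\|z-w\|\le\rho$ and $|w^\top x_i-a|\le\rho+|(z-w)^\top x_i|$ for all $i\in F$, then $F$ is $\rho$-close. A union of $m$ sets that are $\rho$-close is $\sqrt m\rho$-close. We need one auxiliary estimate.

**Lemma A.1.** There are constants $\rho_1,\lambda_0$ such that, for $0<\rho\le\rho_1$, $0<\lambda\le\lambda_0$ and $\beta>0$,
$$\mathbb E\sum_{F\ \rho\text{-close}}\beta^{|F|}e^{\lambda\omega(F)}\le\exp\big(C\lambda d+C\beta N\rho/\sqrt\lambda\big).$$

*Proof of Lemma 5.1.* Set $\rho_0=\min\{\rho_1/\sqrt{2K},\sigma_K/2\}$. Let $\bar\omega$ be the maximum of $\omega$ over $\rho$-close sets. For $\rho\ge\tau$, Lemma A.1 gives
$$\mathbb Ee^{\lambda_0\bar\omega}\le e^{CN\rho}.\tag{A.1}$$
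For $Z\in\mathcal B_\rho(W)$, the set $F_\rho(W,Z)$ is a union of $K$ close sets, one for each column, with $a=0$. Markov's inequality now proves (a).

Let $\mathcal F$ be the family of sets
$$\{i:\mathbb 1\{z^\top x_i\ge a\}\ne\mathbb 1\{w^\top x_i\ge a\}\},\qquad\|z-w\|\le\rho.$$
A set shattered by $\mathcal F$ is contained in a member of $\mathcal F$, so it is $\rho$-close. It is also shattered by half-spaces, so it has at most $d+1\le2d$ elements. By Lemma C.3, $|\mathcal F|$ is at most the number of such sets.

A set $F$ is the union of at most $2^{m|F|}$ ordered $m$-tuples of sets. Hence, for integers $m\le2K$ and $0<\theta\le1$,
$$\mathbb E|\mathcal F|^m\le\theta^{-2md}\,\mathbb E\sum_{F\ \sqrt m\rho\text{-close}}(2^m\theta)^{|F|}\le\theta^{-2md}\exp\big(C\lambda d+C\theta N\rho/\sqrt\lambda\big).\tag{A.2}$$
Take $a=0$, $\rho=\delta\tau$, $m=2K$, $\theta=1$ and $\lambda=\lambda_0\delta^{2/3}$. The number $|\mathcal P_W(\rho)|$ is at most the product of $|\mathcal F|$ over the columns, so Hölder's inequality proves (b).

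For (c), take $m=2$, $\theta=\tau/\rho$ and $\lambda=\lambda_0$ in (A.2). This gives $\mathbb E|\mathcal F|^2\le(C\rho/\tau)^{4d}$. Let $O_a$ be the supremum in (c) when $\pi$ is the unit mass at $a$. The sum inside it is determined by a member of $\mathcal F$. Using a $1/2$-net of the unit sphere,
$$\mathbb E[e^{bO_a}\mid X]\le5^d\,|\mathcal F|\,e^{2b^2\bar\omega}\qquad(b>0).$$
If $4b^2\le\lambda_0$, then Cauchy–Schwarz, Jensen's inequality and (A.1) give
$$\mathbb Ee^{bO_a}\le(C\rho/\tau)^{2d}e^{Cb^2N\rho}.$$
For general $\pi$, the supremum is at most $\int O_a\,|\pi|(da)$, so it obeys the same bound by Jensen's inequality. With $b=c\gamma$, Markov's inequality bounds the probability in (c) by $(C\rho/\tau)^{2d}e^{-c\gamma^2N\rho}$. Since $N\rho=d\rho/\tau$, the first factor is absorbed once $\rho/\tau\ge L_\gamma$. $\square$

### A.2 Proof of Lemma 5.2

*Proof.* The rows of $J_{W^*}$ are i.i.d. with sub-Gaussian norm at most $C$. By Lemma C.1, with probability at least $1-Ce^{-cd}$,
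$$\|J_{W^*}^\top J_{W^*}/N-H\|_{\rm op}\le C\sqrt\tau,\qquad\|J_{W^*}^\top\epsilon\|/N\le C\sqrt\tau.$$
Apply Lemma 5.1(a) and (c) at $W^*$, at the radii $2^n\sqrt\tau\le\rho_0$ with $n\ge0$, and with a small constant $\gamma$. The failure probabilities sum to at most $Ce^{-cd}$. Rounding radii up to this grid, we get for all $\rho\in[\sqrt\tau,\rho_0/2]$
$$\omega_{W^*}(\rho)\le2C_0N\rho,\qquad\sup_{Z\in\mathcal B_\rho(W^*)}\|(J_Z-J_{W^*})^\top\epsilon\|\le\mu N\rho/16.$$
The second inequality gives (5.3). By (F1), the matrices $M,M',J_{W^*}$ agree outside a set $F$ with $\omega(F)\le4C_0N\rho$. By (F2), $\|M^\top M'-J_{W^*}^\top J_{W^*}\|_{\rm op}\le2K\omega(F)$. This gives (5.2). $\square$

### A.3 Proof of Lemma 5.3

*Proof.* By (5.2), each vector has inverse covariance $N\Lambda/\nu^2$ with $\|\Lambda-H\|_{\rm op}\le C\sqrt\tau$.

Each also has mean $W^*+b$ with $\|b\|\le C\tau$. This is clear for $Y_{Z,v}$. For the first vector, (3.1) gives $f_{W^*}=J_ZZ-\bar J(Z-W^*)$, where $\bar J$ averages $J$ over the segment from $W^*$ to $Z$. Thus
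$$b=\big[I-(J_Z^\top J_Z)^{-1}J_Z^\top\bar J\big](Z-W^*).$$
The bracket has spectral norm at most $C\sqrt\tau$ by (5.2), and $\|Z-W^*\|\le C\sqrt\tau$.

At a point $W^*+\Delta\in\mathcal S$, the logarithm of the ratio of the density to $\varphi$ is
$$\tfrac12\log\det(H^{-1}\Lambda)+\frac N{2\nu^2}\big[\langle\Delta,H\Delta\rangle-\langle\Delta-b,\Lambda(\Delta-b)\rangle\big]\le Cp\sqrt\tau+CN\tau^{3/2}\le C\sqrt\tau\,d.\qquad\square$$

### A.4 Proof of Lemma 5.4

*Proof.* We choose a large $C_4$, then a small $\gamma$, then a large $A$, and finally the upper bound on $\tau$. Constants $c,C$ do not depend on these choices, except in probability bounds. Set
$$\rho=C_4\sqrt A\,\tau,\qquad\text{so that}\qquad\tau\le\rho\le h,\quad Nh=Ad,\quad N\rho^2/h=C_4^2d.$$
We may assume that $d$ is large, since otherwise (a) is trivial.

Let $(H^{-1})_{jl}$ denote the $d\times d$ blocks of $H^{-1}$. For $g\in\mathbb R^N$ define
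$$q_{ij}=\frac{x_i^\top(H^{-1})_{jj}x_i}d\,\mathbb 1\{\|x_i\|^2\le2d\}\in[0,2/\mu],\qquad T_g(Z)=\sum_{i,j}g_iq_{ij}\,k(z_j^\top x_i/h).$$
Write $\zeta_{ij}=w_j^\top x_i/h$ and $\psi(z)=s(z)-\mathbb 1\{z\ge0\}$. Let $U$ have rows $(q_{ij}k'(\zeta_{ij})x_i^\top)_j$, so that $\nabla T_\xi(W)=U^\top\xi/h$. Let $D=\widetilde J_W-J_W$, which has rows $(\psi(\zeta_{ij})x_i^\top)_j$. Put
$$Q=UH^{-1}D^\top/(Ad).$$
Both $k'$ and $\psi$ are nonnegative on $(-\infty,0)$ and nonpositive on $[0,\infty)$. Hence
$$k'\psi\ge0\text{ everywhere},\qquad k'\psi\ge c\text{ on }[1/3,2/3].\tag{A.3}$$

Let $\mathcal E_W$ consist of the pairs $(X,\xi)$ satisfying the following conditions, where $c_2$ is specified below.

- **(E1)** $\omega_W(h)\le C_0Ad$.
- **(E2)** If $|w_j^\top x_i|\le h(1+\|x_i\|)$ for some $j$, then $d/2\le\|x_i\|^2\le2d$.
- **(E3)** At least $cAd$ indices $i$ have $\zeta_{i1}\in[1/3,2/3]$. At most $d$ indices have $|\zeta_{ij}|\le1$ for two different $j$.
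- **(E4)** For all $Z\in\mathcal B_\rho(W)$, each of $\|(J_Z-J_W)^\top\xi\|$, $\|(\widetilde J_Z-\widetilde J_W)^\top\xi\|$ and $h\|\nabla T_\xi(Z)-\nabla T_\xi(W)\|$ is at most $\gamma N\rho$.
- **(E5)** $\max\{\|U^\top\xi\|,\|D^\top\xi\|\}\le\mu N\rho/2$, $\ |T_\xi(W)|\le\gamma d$, and $\xi^\top Q\xi\ge c_2d$.

**Proof of (a).** Condition (E1) is Lemma 5.1(a).

For (E2), let $x^\perp$ be the component of $x_i$ orthogonal to $w_j$. For small $h$, a violation implies both $|w_j^\top x_i|\le2h(1+\|x^\perp\|)$ and $\|x^\perp\|^2\notin[d/2,3d/2]$. Since $w_j^\top x_i$ is independent of $x^\perp$ and has bounded density, this has probability at most $Ch\sqrt d\,e^{-cd}$. The sum over $i,j$ is at most $CAd^{3/2}e^{-cd}$.

The singular values of $W$ lie in $[\sigma_K/2,2\sigma_1]$. So the two counts in (E3) are binomial, with means at least $cAd$ and at most $CNh^2=CA^2\tau d$, respectively. Chernoff's bound gives (E3).

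For (E4), apply Lemma 5.1(c) to each column, with $\chi$ equal to $\mathbb 1\{\cdot\ge0\}$, $s(\cdot/h)$ and $k'(\cdot/h)$. In the last case the multipliers are $\xi_iq_{ij}$. The total variations and covariances are bounded by constants, and $\rho/\tau$ is large enough once $A$ is large.

For (E5), fix $X$ satisfying (E1)–(E3). The rows of $U$ and $D$ vanish outside $F_h(W,W)$, so both matrices have spectral norm at most $C\sqrt{Ad}$. Hence $\|U^\top\xi\|$ and $\|D^\top\xi\|$ are at most $C\sqrt A\,d$ with probability at least $1-2e^{-d}$. This is at most $\mu N\rho/2$ for large $C_4$. The centered Gaussian $T_\xi(W)$ has variance at most $CAd$, so its bound fails with probability at most $2e^{-c\gamma^2d/A}$.

Finally,
$$\operatorname{tr}Q=\frac1{Ad}\sum_i\sum_{j,l}q_{ij}\,k'(\zeta_{ij})\,\psi(\zeta_{il})\,x_i^\top(H^{-1})_{jl}x_i.$$
By (A.3), the terms with $j=l$ are nonnegative. By (3.2), (E2) and (E3), at least $cAd$ of them exceed $cd$. The terms with $j\ne l$ involve at most $d$ indices $i$, and each is at most $Cd$ in absolute value. Thus $\operatorname{tr}Q\ge cd-Cd/A$.

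For large $A$ this gives $\nu^2\operatorname{tr}Q\ge2c_2d$, with $c_2$ independent of $C_4,\gamma,A$. Also $\|Q\|_{\rm op}\le C$ and $\operatorname{rank}Q\le p$. Lemma C.2 therefore gives $\xi^\top Q\xi\ge c_2d$ with probability at least $1-2e^{-cd}$. This proves (a) for small $c_1$.

**Proof of (b).** Put $m=J_Bu$. For $Z\in\mathcal B_\rho(W)$, let $F=F_h(W,Z)\cup F_h(W,W')$. Then $\omega(F)\le2C_0Ad$, and (F2) gives $\|m_F\|\le C\sqrt{Ad\tau}$. By (F1) and (F2), for small $\tau$,
$$\|(\widetilde J_Z-J_{W'})^\top m\|+|T_m(Z)|\le CAd\sqrt\tau\le\gamma d.\tag{A.4}$$

We have the identities
$$\nabla\Phi(Z)=\Psi(W')+H(Z-W')-(\widetilde J_Z-J_{W'})^\top(\xi+m)/N,$$
$$\widetilde J_Z-J_{W'}=(\widetilde J_Z-\widetilde J_W)+D+(J_W-J_{W'}).$$
Fix $\|v\|\le\tau$. By (E4) and (A.4), for large $A$ and all $Z\in\mathcal B_\rho(W)$,
$$\|\nabla\Phi(Z)-v-H(Z-W)+D^\top\xi/N\|\le C\tau+2\gamma\rho\le3\gamma\rho.\tag{A.5}$$

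Take $\gamma<\mu/6$. By (E5) and (A.5), $\langle\nabla\Phi(Z)-v,Z-W\rangle>0$ when $\|Z-W\|=\rho$. So $\Phi-\langle v,\cdot\rangle$ attains its minimum over $\mathcal B_\rho(W)\subseteq\mathcal S$ at an interior point $Z$. At that point,
$$\nabla\Phi(Z)=v,\qquad\nabla^2\Phi(Z)\succeq0,\qquad\|Z-W-H^{-1}D^\top\xi/N\|\le3\gamma\rho/\mu.$$

Expand $T_\xi$ around $W$, using (E4), (E5) and (A.4):
$$\begin{aligned}T_\epsilon(Z)&\ge T_\xi(W)+\frac{\langle U^\top\xi,Z-W\rangle}h-\frac{\gamma N\rho^2}h-\gamma d\\&\ge\xi^\top Q\xi-\frac{5\gamma N\rho^2}{2h}-2\gamma d\\&\ge\big(c_2-\tfrac52\gamma C_4^2-2\gamma\big)d\ \ge\ c_2d/2.\end{aligned}$$
The last inequality holds for small $\gamma$.

If $k(z_j^\top x_i/h)\ne0$, then $|w_j^\top x_i|\le h(1+\|x_i\|)$, so by (E2) the indicator in $q_{ij}$ equals one. Differentiating (5.1) therefore gives
$$\operatorname{tr}\big(H^{-1}\nabla^2\Phi(Z)\big)=p-T_\epsilon(Z)/A.$$
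The eigenvalues of $H^{-1}\nabla^2\Phi(Z)$ are real and nonnegative. Applying $z\le e^{z-1}$ to each of them,
$$0\le\det\nabla^2\Phi(Z)\le e^{-c_2d/(2A)}\det H.$$
This proves (5.7) for any $c_1\le c_2/(2A)$. $\square$

## B Proof of Auxiliary Lemma in Appendix A

*Proof of Lemma A.1.* Fix $F$ with $|F|=n$. Put $g=X_Fw-a\mathbf 1$ and $G=X_F(I-ww^\top/\|w\|^2)$. These are independent, and
$$\omega(F)\le\|G\|_{\rm op}^2+C\|g\|^2+Cn.$$
If $F$ is $\rho$-close and $\rho_1$ is small, the middle term is at most $\omega(F)/2$. Then $\omega(F)\le2\|G\|_{\rm op}^2+Cn$. Closeness also gives $\omega(F)\le2\omega(F)-\|g\|^2/(2\rho^2)$. Hence
$$\mathbb 1\{F\text{ is }\rho\text{-close}\}\,e^{\lambda\omega(F)}\le\exp\Big(4\lambda\|G\|_{\rm op}^2+C\lambda n-\frac{\lambda\|g\|^2}{2\rho^2}\Big).$$

For small $\lambda_0$, Lemma C.1 gives $\mathbb Ee^{4\lambda_0\|G\|_{\rm op}^2}\le e^{C(d+n)}$. Jensen's inequality then gives $\mathbb Ee^{4\lambda\|G\|_{\rm op}^2}\le e^{C\lambda(d+n)}$ for $\lambda\le\lambda_0$. The coordinates of $g$ are independent with bounded density, so $\mathbb Ee^{-\lambda\|g\|^2/(2\rho^2)}\le(C\rho/\sqrt\lambda)^n$.

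There are at most $N^n/n!$ sets of size $n$. The expectation in the lemma is therefore at most
$$e^{C\lambda d}\sum_{n\ge0}\frac{(C\beta N\rho/\sqrt\lambda)^n}{n!}=\exp\big(C\lambda d+C\beta N\rho/\sqrt\lambda\big).\qquad\square$$

## C Additional Lemmas

**Lemma C.1** (Vershynin, 2010). An $n\times d$ standard Gaussian matrix has spectral norm at most $\sqrt n+\sqrt d+t$ with probability at least $1-2e^{-t^2/2}$. If $M\in\mathbb R^{N\times p}$, $N\ge p$, has i.i.d. sub-Gaussian rows with second moment matrix $\Sigma$, then $\|M^\top M/N-\Sigma\|_{\rm op}\le C\sqrt{p/N}$ with probability at least $1-2e^{-p}$. Here $C$ depends only on the sub-Gaussian norm. The unit ball and sphere in $\mathbb R^p$ have $a$-nets of size at most $(1+2/a)^p$.

**Lemma C.2** (Hanson–Wright; Rudelson and Vershynin, 2013). For a standard Gaussian vector $g$, a square matrix $Q$ and $t>0$,
$$\mathbb P(|g^\top Qg-\operatorname{tr}Q|>t)\le2\exp\big(-c\min\{t^2/\|Q\|^2,\ t/\|Q\|_{\rm op}\}\big).$$

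**Lemma C.3** (Pajor, 1985). A family $\mathcal F$ of subsets of $[N]$ shatters at least $|\mathcal F|$ sets. Here $S$ is shattered if every subset of $S$ equals $S\cap F$ for some $F\in\mathcal F$.

**Lemma C.4** (Area formula; Evans and Gariepy, 1992). If $g:\mathbb R^p\to\mathbb R^p$ is $C^1$ and $\mathcal A$ is compact, then $\operatorname{vol}g(\mathcal A)\le\int_{\mathcal A}|\det Dg|$.
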